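# The likelihood lost by state merging in probabilistic tree automata: Equality in Dietze's conjecture and Hilbert's tenth problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Tree automata, Maximum likelihood, Diophantine equations

## Abstract

Dietze conjectured, and Björklund proved, that merging states of a tree automaton $M$ cannot raise the maximum likelihood of a corpus accepted by $M$, provided that $M$ and the merged automaton are bottom-up deterministic. We study how far this inequality can be sharpened for trim automata and corpora with integer multiplicities. On a corpus with $n$ nodes, the log-likelihood either stays the same or drops by at least $2/n^3$, and the exponent is optimal. Our main result concerns whether a given merge attains equality on some integer corpus that uses every transition of $M$. This problem is many-one equivalent to Hilbert's tenth problem over $\mathbb Q$, even if the merged automaton has a single state. By the recently announced negative solution of that problem, it is undecidable. For corpora consisting of one tree, we derive undecidability from the classical theorem over the integers.

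## 1. Introduction

A probabilistic tree automaton can be learnt from a corpus by repeatedly changing its state space and re-estimating its weights. Petrov et al. [16] trained grammars in this way by splitting and merging nonterminals. Dietze and Nederhof [9] considered a method based on merging alone, which starts from an automaton that accepts exactly the trees of the corpus and keeps all automata bottom-up deterministic. In such methods, a merge is judged by its effect on the likelihood of the corpus.

Dietze [8, Conjecture 6.2.2] conjectured that this effect is never positive: if $M$ accepts the corpus $\mathcal C$, and both $M$ and its quotient $M^\sim$ are deterministic, then

$$\mathrm L(\mathcal C\mid mle_{\mathcal C}(M))\ \ge\ \mathrm L(\mathcal C\mid mle_{\mathcal C}(M^\sim)). \tag{1}$$

Björklund [2] proved the conjecture. Her proof transfers weights from $M^\sim$ to $M$ by means of a mapping $\theta$, which records how the probability mass of a merged state is divided among its members.

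We ask how far (1) can be improved under the same determinism assumptions, for automata without useless states. How large must the drop in likelihood be when there is one, and for which merges is there always a drop? Two properties of corpora matter here. A corpus is *integer* if it is a multiset of trees, whereas [2,8] also allow real multiplicities. It is *covering* if it uses every transition of $M$, as it does whenever $M$ has been obtained by reading off the corpus and merging states. We call a corpus *lossless* if it gives equality in (1).

The first question has a uniform answer. On an integer corpus with $n$ nodes, the two sides of (1) are equal or differ by a factor of at least $\exp(2/n^3)$, and the exponent 3 cannot be lowered.

The second question is easy for real multiplicities: a lossless covering corpus exists precisely if the merge leaves the language unchanged. The same criterion holds for integer corpora if all symbols have rank at most one, or if the merge removes only one state. It fails as soon as two states are removed. The automaton that counts the leaves of a binary tree modulo 3 accepts the same trees as its one-state quotient, yet it is strictly better on every integer corpus that contains an inner node. The reason is Euler's theorem on the curve $y^2=x^3+1$.

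Our main result is that such arithmetic obstacles are as general as they can be. The existence of a lossless covering integer corpus is many-one equivalent to Hilbert's tenth problem over $\mathbb Q$, even if $M^\sim$ has one state. That problem is undecidable according to recent preprints [1,15], so no algorithm recognises the merges for which (1) is strict on all covering integer corpora. For covering corpora that consist of one tree, we prove undecidability without these preprints.

To our knowledge, the equality case of (1) has not been studied before. The closest work is [2], and our equations (4) are the fixed-point form of the recursion for $\theta$ given there. Probabilities defined by such systems are known to be irrational for some rational weights, and their approximation has been studied [11,12]. In that work the weights are given, while we ask whether *any* choice of weights makes all the probabilities rational. A related question is Matúš's problem on rational points of conditional independence models; see [3]. Hilbert's tenth problem over $\mathbb Q$ has previously been encoded in combinatorial geometry [17] and in the theory of semilinear sets [4].

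Section 2 fixes notation and states the number theory that we use. Section 3 bounds the loss from below, and Section 4 characterises lossless covering corpora. Section 5 contains the reductions. Section 6 discusses the scope of the results, and Section 7 concludes.

## 2. Preliminaries

**Numbers and distributions.** We write $\mathbb N=\{1,2,\dots\}$ and $[k]=\{1,\dots,k\}$. Logarithms are natural, and a term $x\ln y$ with $x=0$ is omitted. For distributions $\mu,\nu$ on a finite set, $\mathrm{KL}(\mu\|\nu)=\sum_x\mu(x)\ln(\mu(x)/\nu(x))$. Pinsker's inequality [6] states that $\mathrm{KL}(\mu\|\nu)\ge 2(\mu(A)-\nu(A))^2$ for every event $A$. From $\ln x\le x-1$ we obtain $\mathrm{KL}(\mu\|\nu)\le\sum_x(\mu(x)-\nu(x))^2/\nu(x)$.

**Trees and automata.** The set of trees over a ranked alphabet $\Sigma$ is $T_\Sigma$, and $\sigma[t_1,\dots,t_k]$ is the tree with root $\sigma$ and direct subtrees $t_1,\dots,t_k$. A *deterministic tree automaton* (dta) is a tuple $M=(Q,\Sigma,F,\delta)$. Here $Q$ is a finite nonempty set of states, $F\subseteq Q$ is the set of final states, and $\delta$ is a set of transitions $(q_1\cdots q_k,\sigma,q)$ with $\sigma$ of rank $k$. We call $q_1,\dots,q_k$ the *children* and $q$ the *target*, and require that the children and the symbol determine the target. A tree *reaches* the state, if any, obtained by applying transitions bottom-up. It is *accepted* if this state is final.

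To treat final states like transitions, we add a *root transition* $(q,\#,\top)$ for every $q\in F$, where $\#$ and $\top$ are new. Let $\Delta$ consist of $\delta$ and the root transitions. The *run* on an accepted tree uses one transition per node and one root transition. The dta is *trim* if every state occurs in such a run, in which case every transition does too.

**Merges.** For an equivalence relation $\sim$ on $Q$, the automaton $M^\sim$ is obtained by replacing each state $q$ with its class $[q]$. This maps each $\tau\in\Delta$ to a transition $\pi(\tau)$, and we let $\Delta^\sim=\pi(\Delta)$.

Throughout the paper, a *merge* is a pair $(M,\sim)$ in which $M$ is a trim dta and $M^\sim$ is deterministic. Runs of $M$ project to runs of $M^\sim$, so $M^\sim$ is trim as well. The merge *removes* $|Q|-|Q/{\sim}|$ states. It is *language-preserving* if $M$ and $M^\sim$ accept the same trees.

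**Corpora.** A *probabilistic version* $N$ of $M$ gives nonnegative weights to $\Delta$, so that the weights of the transitions with any one target in $Q\cup\{\top\}$ sum to 1. The value $N(t)$ is the product of the weights in the run on $t$, and these values must sum to 1 over the accepted trees. This is the class $prob(M)$ of [2], with final weights placed on root transitions.

A *corpus for $M$* is a mapping $\mathcal C\colon T_\Sigma\to\mathbb R_{\ge0}$ whose support is a finite nonempty set of accepted trees. It is *integer* if all its values are integers. Its number of nodes, counted with multiplicity, is $\|\mathcal C\|$. The likelihood is $\mathrm L(\mathcal C\mid N)=\prod_tN(t)^{\mathcal C(t)}$, and $mle_{\mathcal C}(M)$ is a probabilistic version that maximises it. The *loss* of a merge on $\mathcal C$ is

$$\Lambda(\mathcal C)=\ln\mathrm L(\mathcal C\mid mle_{\mathcal C}(M))-\ln\mathrm L(\mathcal C\mid mle_{\mathcal C}(M^\sim)),$$

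and $\mathcal C$ is *lossless* if $\Lambda(\mathcal C)=0$.

**Counts.** For a vector $c\colon\Delta\to\mathbb R$ and $q\in Q\cup\{\top\}$, let $c(q)$ be the sum of $c(\tau)$ over the transitions with target $q$. The vector is *balanced* if, for every $q\in Q$,

$$c(q)=\sum_{\tau\in\Delta}c(\tau)\cdot(\text{number of occurrences of $q$ among the children of }\tau).$$

The *count vector* $c$ of a corpus records how often each transition is used in its runs, with multiplicity. It is balanced, and $c(\top)$ is the number of trees. The corpus is *covering* if $c$ is positive, that is, if all its entries are. The count vector of the same corpus in $M^\sim$ is denoted by $d$, so $d(\rho)=\sum_{\pi(\tau)=\rho}c(\tau)$.

The likelihood is maximised by giving each transition $\tau$ with target $q$ its relative frequency $c(\tau)/c(q)$, with arbitrary normalised weights where $c(q)=0$. These weights define a probability distribution on trees [5]. Hence

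$$\ln\mathrm L(\mathcal C\mid mle_{\mathcal C}(M))=\sum_{\tau\in\Delta}c(\tau)\ln c(\tau)-\sum_{q\in Q\cup\{\top\}}c(q)\ln c(q), \tag{2}$$

and likewise for $M^\sim$ and $d$.

**Diophantine equations.** We use the following theorems. See [14] for the first three.

- **(D1)** (Fermat, Euler) If four rational squares form an arithmetic progression, then they are equal.
- **(D2)** (Euler) Every rational solution of $y^2=x^3+1$ has $x\in\{-1,0,2\}$.
- **(D3)** (Fermat) The equation $x^4-y^4=u^2$ has no solution in positive integers.
- **(D4)** (Darmon and Merel [7]) For $k\ge4$, the equation $x^k+y^k=u^2$ has no solution in nonzero coprime integers.
- **(D5)** (Davis, Putnam, Robinson and Matiyasevich; see [13]) For some fixed $n$, it is undecidable whether a given $f\in\mathbb Z[X_1,\dots,X_n]$ has a zero in $\mathbb N^n$.

*Hilbert's tenth problem over $\mathbb Q$*, written $\mathrm{H10}(\mathbb Q)$, asks whether a given integer polynomial has a rational zero. A proof of its undecidability was announced in [15]. Bhargava and Burungale [1] subsequently gave a Diophantine definition of $\mathbb Z$ in $\mathbb Q$. Together with (D5), this yields the following statement, which we use only in Corollary 5.2.

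- **(D6)** For some fixed $n$, the problem $\mathrm{H10}(\mathbb Q)$ is undecidable for polynomials in $n$ variables.

**Lemma 2.1.** *If $m\ge3$ and $z\in\mathbb Q$ with $0<z<1$, then $1-z^m$ is not a rational square.*

**Proof.** The number $m$ has a divisor $k$ that is 4 or an odd prime. Replacing $z$ with $z^{m/k}$, we may assume that $m=k$. For $k=3$, apply (D2) to $x=-z$. Otherwise, write $z=a/b$ in lowest terms with $0<a<b$. If $1-z^k$ is a square, then so is the integer $b^k(b^k-a^k)$. Its two factors are positive and coprime, so $b^k-a^k$ is a square. This contradicts (D3) if $k=4$, and (D4), applied to $b$ and $-a$, if $k\ge5$. $\square$

## 3. The loss of a merge

Inequality (1) says that $\Lambda(\mathcal C)\ge0$. For integer corpora it can be strengthened as follows, independently of the number of states and the ranks of the symbols.

**Theorem 3.1.** *Let $(M,\sim)$ be a merge and $\mathcal C$ an integer corpus for $M$. Then either $\Lambda(\mathcal C)=0$ or $\Lambda(\mathcal C)\ge2/\|\mathcal C\|^3$. Moreover, there is a fixed merge with arbitrarily large covering integer corpora for which $0<\Lambda(\mathcal C)<228/\|\mathcal C\|^3$.*

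The proof uses an empirical counterpart of Björklund's mapping $\theta$.

**Definition 3.1** *(Shares).* Let $\mathcal C$ be a corpus with count vectors $c$ and $d$. The *share* of a state $q$ with $d([q])>0$ is $\theta(q)=c(q)/d([q])$.

For every $\rho=(P_1\cdots P_k,\sigma,P)\in\Delta^\sim$ with $d(\rho)>0$, we define two distributions on $P_1\times\dots\times P_k$. The first is
$$\nu_\rho(q_1,\dots,q_k)=\prod_{i\in[k]}\theta(q_i).$$
The second is given by $\mu_\rho(q_1,\dots,q_k)=c(\tau)/d(\rho)$ if $\Delta$ has a transition $\tau$ with symbol $\sigma$ and children $q_1,\dots,q_k$, and is 0 otherwise. $\Diamond$

The transition $\tau$ is unique because $M$ is deterministic, and $\pi(\tau)=\rho$ because $M^\sim$ is. The next lemma is an instance of the familiar fact that log-likelihood ratios for tables of counts are relative entropies.

**Lemma 3.2.** *For every corpus $\mathcal C$ for $M$,*
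$$\Lambda(\mathcal C)=\sum_{\rho\in\Delta^\sim,\ d(\rho)>0}d(\rho)\,\mathrm{KL}(\mu_\rho\|\nu_\rho).$$
*In particular, $\mathcal C$ is lossless if and only if $\mu_\rho=\nu_\rho$ whenever $d(\rho)>0$.*

**Proof.** Write $q_1,\dots,q_k$ for the children of $\tau$. Then

$$\begin{aligned}
\Lambda(\mathcal C)&=\sum_{\tau\in\Delta}c(\tau)\ln\frac{c(\tau)}{d(\pi(\tau))}-\sum_{q\in Q}c(q)\ln\theta(q)&&\text{by (2) and }c(\top)=d(\top)\\
&=\sum_{\tau\in\Delta}c(\tau)\Big(\ln\frac{c(\tau)}{d(\pi(\tau))}-\sum_{i\in[k]}\ln\theta(q_i)\Big)&&\text{because $c$ is balanced.}
\end{aligned}$$

Grouping the terms by $\pi(\tau)$ gives the claim. $\square$

**Example 3.3.** Let $M$ have states $q,q',r$, with $r$ final. The leaves $a$ and $b$ reach $q$ and $q'$, respectively, and the unary symbols $\alpha$ and $\beta$ lead from both $q$ and $q'$ to $r$. We merge $q$ with $q'$. For $j\ge2$, let $\mathcal C$ contain $\alpha[a],\alpha[b],\beta[a],\beta[b]$ with multiplicities $j+1,j,j,j-1$. This corpus is covering and has $8j$ nodes.

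We have $\theta(q)=(2j+1)/(4j)$ and $\theta(q)\theta(q')=(4j^2-1)/(4j)^2$. Below $\alpha$ and $\beta$, the state $q$ has relative frequencies $(j+1)/(2j+1)$ and $j/(2j-1)$. These differ from $\theta(q)$ by $1/(4j(2j+1))$ and $1/(4j(2j-1))$, respectively. Lemma 3.2 and the upper bound on $\mathrm{KL}$ give

$$0<\Lambda(\mathcal C)\le\frac1{4j^2-1}\Big(\frac1{2j+1}+\frac1{2j-1}\Big)=\frac{4j}{(4j^2-1)^2}\le\frac4{9j^3}<\frac{228}{\|\mathcal C\|^3}.\qquad\Diamond$$

**Proof of Theorem 3.1.** The second statement is Example 3.3. For the first, suppose that $\Lambda(\mathcal C)\ne0$, and choose $\rho=(P_1\cdots P_k,\sigma,P)$ with $d(\rho)>0$ and $\mu_\rho\ne\nu_\rho$. For $0\le j\le k$, let the integer $m(q_1,\dots,q_j)$ count the uses of $\rho$ at which the first $j$ children have the states $q_1,\dots,q_j$ in $M$. Take the least $j$ for which some tuple satisfies

$$m(q_1,\dots,q_j)\ne d(\rho)\,\theta(q_1)\cdots\theta(q_j).$$

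Then $j\ge1$, and by minimality the right-hand side equals $m(q_1,\dots,q_{j-1})\,c(q_j)/d(P_j)$. The two sides therefore differ by at least $1/d(P_j)$. Thus $\mu_\rho$ and $\nu_\rho$ differ on some event by at least $1/(d(\rho)d(P_j))$. By Lemma 3.2 and Pinsker's inequality,

$$\Lambda(\mathcal C)\ge\frac2{d(\rho)\,d(P_j)^2}\ge\frac2{\|\mathcal C\|^3}.\qquad\square$$

## 4. Lossless corpora

We next ask when the first alternative of Theorem 3.1 can occur. The following automata show that real and integer corpora behave differently.

**Definition 4.1** *(The automaton $Z_m$).* Let $g$ be a binary symbol and $e$ a leaf symbol. The dta $Z_m$ has state set $\mathbb Z/m\mathbb Z$, all states final, and transitions $(\epsilon,e,1)$ and $(ij,g,i+j)$ for all states $i,j$. We always merge all its states into one. This merge is language-preserving, since $Z_m$ accepts every tree. $\Diamond$

**Theorem 4.1.**

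1. *A merge has a lossless covering corpus if and only if it is language-preserving.*
2. *A language-preserving merge has a lossless covering integer corpus if all symbols have rank at most one, or if it removes only one state.*
3. *For $m\ge3$, the merge of $Z_m$ has positive loss on every integer corpus in which $g$ occurs.*

**Example 4.2.** The merge of $Z_2$ falls under Part 2. Let $b=g[e,e]$, and take one copy each of $b$ and $g[b,b]$, and three copies each of $g[b,e]$ and $g[e,b]$. Of the 40 nodes, 10 have state 0, so $\theta(0)=1/4$. The pairs of children $00,01,10,11$ occur $1,3,3,9$ times, and two of the eight roots have state 0. By Lemma 3.2, the corpus is lossless. $\Diamond$

To prove the theorem, we replace corpora with solutions of a polynomial system. The first step is a form of the known description of Parikh images by flow equations and connectivity [10]. We include a proof for completeness.

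**Lemma 4.3.** *Let $M$ be a trim dta. Every positive balanced vector $c$ is the count vector of a corpus for $M$. If $c$ is integer, then the corpus can be chosen integer.*

**Proof.** Let $c$ be integer, and regard it as a stock of copies of transitions. Each copy has one slot for each child, and a slot for $q$ can be filled with a copy whose target is $q$.

Suppose that some copies have been taken from a balanced stock, and that each of them with a target in $Q$ fills exactly one slot of the copies taken. If a slot for $q$ is still open, then by balance an unused copy with target $q$ remains. We can therefore go on filling slots until none is open. Starting with all copies of root transitions, we obtain an integer corpus whose count vector $c'$ satisfies $c'\le c$ and $c'(\top)=c(\top)$. Choose such a corpus with as many nodes as possible.

The vector $u=c-c'$ is nonnegative, balanced, and zero on root transitions. Suppose that $u\ne0$. Form a graph on $\{q\in Q\mid u(q)>0\}$, with an edge from each child to the target of every $\tau$ with $u(\tau)>0$. By balance, every vertex has an outgoing edge. Let $K$ be a strongly connected component that no edge leaves, so that every vertex of $K$ lies on a cycle. Since $M$ is trim, some $\tau\in\Delta$ has a child $q\in K$ and a target outside $K$. Then $u(\tau)=0$, so $c'(\tau)=c(\tau)>0$, and $q$ occurs in the corpus.

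Take a simple cycle through $q$. For each of its edges take a corresponding copy from $u$, and let each copy fill a slot of the next. These copies are distinct, as their targets are. Fill the remaining slots from $u$ as above, and cut the cycle at $q$. The result is a nonempty context leading from $q$ to $q$. Inserting it at an occurrence of $q$ enlarges the corpus, which is a contradiction. Hence $c'=c$.

The positive balanced vectors form a relatively open subset of a subspace defined over $\mathbb Q$. Each of them is thus a nonnegative linear combination of integer ones. Since count vectors depend linearly on the corpus, the real case follows. $\square$

**Lemma 4.4.** *A merge is language-preserving if and only if, for every $(P_1\cdots P_k,\sigma,P)\in\Delta^\sim$ and all $q_1\in P_1,\dots,q_k\in P_k$, the set $\Delta$ has a transition with symbol $\sigma$ and children $q_1,\dots,q_k$.*

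**Proof.** Suppose that the condition holds. By induction, every tree that reaches a class $P$ in $M^\sim$ reaches a member of $P$ in $M$. If $P$ is final, the condition for root transitions shows that this member is final.

Conversely, suppose that the languages agree, and choose trees $t_i$ reaching $q_i$. If $\sigma=\#$, then $M^\sim$ accepts $t_1$, so $q_1\in F$. Otherwise, $\sigma[t_1,\dots,t_k]$ is a subtree of a tree accepted by the trim automaton $M^\sim$. The run of $M$ on that tree contains the required transition. $\square$

Thus, for a language-preserving merge, if $\theta\colon Q\to\mathbb R$ sums to 1 on each class, then

$$\sum_{\tau=(q_1\cdots q_k,\sigma,q),\ \pi(\tau)=\rho}\ \prod_{i\in[k]}\theta(q_i)=1\qquad\text{for every }\rho\in\Delta^\sim. \tag{3}$$

**Definition 4.2** *(Solutions).* A *solution* of a merge is a pair $(d,\theta)$, where $d$ is a positive balanced vector on $\Delta^\sim$, the mapping $\theta\colon Q\to\mathbb R_{>0}$ sums to 1 on each class, and

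$$d([q])\,\theta(q)=\sum_{\tau=(q_1\cdots q_k,\sigma,q)\in\delta}d(\pi(\tau))\prod_{i\in[k]}\theta(q_i)\qquad\text{for every }q\in Q. \tag{4}$$

The *lift* of the solution is the vector $c$ on $\Delta$ with $c(\tau)=d(\pi(\tau))\prod_i\theta(q_i)$, where $q_1,\dots,q_k$ are the children of $\tau$. $\Diamond$

For a language-preserving merge, (3) shows that the equations (4) of any one class add up to an identity. One equation per class can then be omitted.

**Lemma 4.5.**

1. *If a merge has a lossless covering corpus, then it is language-preserving. The counts $d$ and shares $\theta$ of the corpus form a solution, whose lift is the count vector in $M$.*
2. *If a merge is language-preserving, then the lift of every solution is the count vector of a lossless covering corpus. The corpus can be chosen integer if the lift is integer.*

*In particular, a merge has a lossless covering integer corpus if and only if it is language-preserving and has a rational solution.*

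**Proof.** For Part 1, all shares are positive, so $\mu_\rho=\nu_\rho$ is positive everywhere. By Lemma 4.4, the merge is language-preserving. The equalities $\mu_\rho=\nu_\rho$ say that $c(\tau)=d(\pi(\tau))\prod_i\theta(q_i)$, and summing over the transitions with target $q$ gives (4).

For Part 2, let $c$ be the lift of $(d,\theta)$. By (3), it projects to $d$, and by (4), we have $c(q)=d([q])\theta(q)$. Let $\rho\in\Delta^\sim$ have $[q]$ as its $i$th child. By Lemma 4.4, the transitions in $\pi^{-1}(\rho)$ whose $i$th child is $q$ have total count $d(\rho)\theta(q)$. Summing over $\rho$ and $i$, and using that $d$ is balanced, we find that $q$ occurs $d([q])\theta(q)=c(q)$ times as a child. So $c$ is balanced, and Lemma 4.3 provides a corpus. Its shares are $\theta$, and it is lossless by Lemma 3.2.

Finally, an integer corpus has rational counts and shares. Conversely, the lift of a rational solution becomes integer when $d$ is multiplied by a suitable positive integer. $\square$

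**Proof of Theorem 4.1.** *Part 1.* By Lemma 4.5, it suffices to find a solution of a language-preserving merge. Fix a positive balanced integer vector $d$, for example the count vector in $M^\sim$ of any covering integer corpus. Let $X$ be the polytope of mappings $Q\to\mathbb R_{\ge0}$ that sum to 1 on each class. Let $\Phi(\theta)(q)$ be the right-hand side of (4) divided by $d([q])$. By (3), the continuous mapping $\Phi$ sends $X$ into itself, so it has a fixed point by Brouwer's theorem. Every fixed point in $X$ is positive at every state $q$, by induction on the height of a tree reaching $q$. It therefore gives a solution.

*Part 2.* If all ranks are at most one, then $\Phi$ is affine with rational coefficients. Its fixed points in $X$ form a nonempty polytope defined over $\mathbb Q$, and any vertex gives a rational solution.

Now suppose that $P=\{q,q'\}$ is the only class with more than one state. Then $\theta$ is determined by $y=\theta(q)$, and (4) reduces to the equation for $q$. Write it as $\eta(d,y)=0$, where $\eta$ is the right-hand side minus the left-hand side. The function $\eta$ is linear in $d$, and its coefficients are integer polynomials in $y$. Let $V$ be the space of balanced vectors on $\Delta^\sim$, and $V_+$ the set of positive ones. Part 1 gives $d_0\in V_+$ and $0<y_0<1$ with $\eta(d_0,y_0)=0$.

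We claim that $\eta(\cdot,y_0)$ does not vanish on all of $V$. Let $t_0$ be a smallest tree reaching $P$ in $M^\sim$. Take an accepted tree whose run contains $P$, and replace each maximal subtree reaching $P$ with $t_0$. In the resulting tree, all nodes with state $P$ use the same transition, and its children are singleton classes. The count vector $d_1\in V$ of this tree therefore satisfies $\eta(d_1,y_0)=d_1(P)(b-y_0)$ for some $b\in\{0,1\}$. This is nonzero, as claimed.

It follows that $\eta(\cdot,y_0)$ takes both signs on $V_+$ near $d_0$. So does $\eta(\cdot,y)$ for a rational $y\in(0,1)$ close enough to $y_0$. As $V_+$ is convex, it meets the kernel of $\eta(\cdot,y)$ in $V$. This kernel is defined over $\mathbb Q$, so it contains a rational point of $V_+$. We have found a rational solution.

*Part 3.* Suppose that an integer corpus containing $g$ is lossless, and let $p$ be the fraction of its nodes that are labelled $g$. Every tree has more leaves than inner nodes, so $0<p<1/2$. By Lemma 3.2, the fraction of $g$-nodes with children $i,j$ is $\theta(i)\theta(j)$. In the algebra $\mathbb Q[X]/(X^m-1)$, the element $\Theta=\sum_i\theta(i)X^i$ therefore satisfies $\Theta=(1-p)X+p\,\Theta^2$. Completing the square gives

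$$(1-2p\,\Theta)^2=1-zX,\qquad\text{where }z=4p(1-p). \tag{5}$$

Multiplication by an element of the algebra is a $\mathbb Q$-linear map. For the left-hand side of (5), its determinant is a rational square. For the right-hand side, the determinant is $\prod_{\zeta^m=1}(1-z\zeta)=1-z^m$. Since $0<z<1$, this contradicts Lemma 2.1. $\square$

The proof in [2] turns each probabilistic version $N^\sim$ of $M^\sim$ into a probabilistic version $N$ of $M$ such that $N(t)\ge N^\sim(t)$ for all trees accepted by $M$. The automaton $Z_3$ shows that no construction with this property can stay within the rational numbers.

**Corollary 4.6.** *Let $N^\sim$ be a probabilistic version of $Z_3^\sim$ in which $g$ has positive weight. Every probabilistic version $N$ of $Z_3$ with $N(t)\ge N^\sim(t)$ for all $t$ has an irrational weight.*

**Proof.** Both distributions sum to 1, so they are equal. Suppose that $N$ has rational weights. The weight $p\in(0,1)$ of $g$ in $N^\sim$ is then rational, since $1-p=N(e)$. Let $\theta(i)$ be the probability of the trees reaching $i$. Without the root weight, these trees have total weight at most 1 in $N$, so $\theta(i)$ is at most the root weight of $i$. Both families sum to 1, so they coincide, and $\theta$ is rational.

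Decomposing trees at the root under $N^\sim$ gives (5) again, now with $0<z\le1$. We have already excluded $z<1$. If $z=1$, substitute a primitive cube root of unity $\omega$ for $X$ and take norms from $\mathbb Q(\omega)$ to $\mathbb Q$. This makes $|1-\omega|^2=3$ a rational square, which is false. $\square$

## 5. Undecidability

Let **Lossless** be the problem of deciding whether a given merge has a lossless covering integer corpus. The negative instances are exactly the merges for which (1) is strict on all covering integer corpora. Let $\Sigma_n$ consist of a leaf symbol $e$, a binary symbol $g$, and unary symbols $a_1,\dots,a_{n+2}$.

**Theorem 5.1.** *The problems **Lossless** and $\mathrm{H10}(\mathbb Q)$ are many-one equivalent. The reduction from $\mathrm{H10}(\mathbb Q)$ maps a polynomial in $n$ variables to a language-preserving merge over $\Sigma_n$ in which $M^\sim$ has one state.*

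**Corollary 5.2.** *Given (D6), the problem **Lossless** is undecidable over a fixed alphabet, even for language-preserving merges into one state. For such merges, the size of a smallest lossless covering integer corpus, when one exists, has no computable bound in the number of states of $M$.*

For instance, the bound of 27 unknowns announced by Sun [18] gives an alphabet of 31 symbols. The next theorem does not use (D6).

**Theorem 5.3.** *There is a constant $\kappa$ for which the following problem is undecidable: given a language-preserving merge that removes at most $\kappa$ states, does it have a lossless covering corpus consisting of a single tree?*

The difficulty in Theorem 5.1 is that the system (4) places no restriction on $d$ over the reals, as the proof of Theorem 4.1 shows. An equation can only be enforced through the rationality of $\theta$. We therefore build an automaton whose shares involve four square roots. The four radicands form an arithmetic progression whose difference is a multiple of the given polynomial. By (D1), the roots can all be rational only where the polynomial vanishes.

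Let $f\in\mathbb Z[X_1,\dots,X_n]$ have degree at most $D$, where $D\ge1$. The polynomial

$$H(Y_1,\dots,Y_{n+2})=Y_{n+2}^D\,f\Big(\frac{Y_1-Y_{n+1}}{Y_{n+2}},\dots,\frac{Y_n-Y_{n+1}}{Y_{n+2}}\Big)$$

is homogeneous of degree $D$. It has a zero with positive rational coordinates if and only if $f$ has a rational zero. Write $H=H^+-H^-$, where $H^+$ and $H^-$ are nonzero, homogeneous of degree $D$, and have nonnegative integer coefficients. For $i\in\{0,1,2,3\}$, let

$$H_i=(3-i)H^-+iH^+,\qquad\text{so that}\qquad H_i=H_0+iH.$$

**Definition 5.1** *(The automaton $M_f$).* List the monomials of $H_0,\dots,H_3$, repeating each as often as its coefficient prescribes. For a sufficiently large $\ell$, give every entry of this list its own string $u\in\{a_1a_2,\,a_2a_1\}^\ell$. With the entry $Y_{j_1}\cdots Y_{j_D}$ we associate the unary tree that reads $u\,a_{j_1}\cdots a_{j_D}\,e$ from root to leaf.

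Let $W_i$ be the set of trees that come from $H_i$. The four sets are nonempty and pairwise disjoint, and each of their trees has $h=2\ell+D$ unary nodes. Let $S$ be the set of proper subtrees of these trees.

The dta $M_f$ has states $S\cup\{x_0,x_1,x_2,x_3,\bot\}$, all of them final, and the following transitions:

- $(\epsilon,e,e)$;
- $(t,a_j,a_j[t])$ if $a_j[t]\in S$;
- $(t,a_j,x_i)$ if $a_j[t]\in W_i$;
- $(x_ix_i,g,x_i)$ for each $i$;
- a transition with target $\bot$ for every remaining choice of symbol and children.

The relation $\sim$ merges all states. $\Diamond$

Every state is reached by some tree, and $M_f$ accepts all trees. Thus $(M_f,\sim)$ is a language-preserving merge.

**Lemma 5.4.** *The merge $(M_f,\sim)$ has a rational solution if and only if $f$ has a rational zero.*

**Proof.** The automaton $M_f^\sim$ has one transition per symbol and one root transition. We scale $d$ so that its values $w(\sigma)$ on the symbols sum to 1. Balance then says that the root transition has the value $w(e)-w(g)$. Up to scaling, positive balanced vectors thus correspond to positive distributions $w$ on $\Sigma_n$ with $w(g)<w(e)$.

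Write $w_j=w(a_j)$, and let $w(t)$ be the product of the values of the symbols in $t$. By construction,

$$G_i:=\sum_{t\in W_i}w(t)=w(e)\,(w_1w_2)^\ell\,H_i(w_1,\dots,w_{n+2}).$$

If we omit the redundant equation for $\bot$, the system (4) is equivalent to

$$\theta(t)=w(t)\quad(t\in S),\qquad\theta(x_i)=G_i+w(g)\,\theta(x_i)^2\quad(0\le i\le3). \tag{6}$$

Suppose that there is a rational solution. By (6),

$$\big(1-2w(g)\theta(x_i)\big)^2=1-4w(g)G_i\qquad(0\le i\le3).$$

These are four rational squares in an arithmetic progression with difference
$$-4\,w(g)\,w(e)\,(w_1w_2)^\ell\,H(w_1,\dots,w_{n+2}).$$
By (D1), the difference is zero. Hence $H$ has a positive rational zero.

Conversely, let $(w_1,\dots,w_{n+2})$ be a positive rational zero of $H$, scaled so that its coordinates sum to $1/2$. The positive rational number $\gamma=(w_1w_2)^\ell H_i(w_1,\dots,w_{n+2})$ is then independent of $i$. The trees in the four sets $W_i$ spell distinct strings of $h$ unary symbols, so $4\gamma\le2^{-h}$. Choose a rational $x$ with $0<x<\gamma/2$, so close to $\gamma/2$ that

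$$w(g):=\frac{\gamma/2-x}{\gamma-x^2}$$

lies strictly between 0 and $1/4$. Let $w(e)=1/2-w(g)$. Then $w$ is a positive distribution with $w(g)<w(e)$, and

$$G_i+w(g)x^2=\gamma/2-w(g)(\gamma-x^2)=x.$$

So (6) holds with $\theta(x_i)=x$ for all $i$ and $\theta(t)=w(t)$ for $t\in S$. Finally,

$$\sum_{t\in S}w(t)+4x<\frac12\sum_{k=0}^{h-1}2^{-k}+2\gamma\le1-2^{-h}+2^{-h-1}<1.$$

Giving the remaining mass to $\theta(\bot)$ completes a rational solution. $\square$

**Proof of Theorem 5.1.** Lemmas 4.5 and 5.4 give the reduction from $\mathrm{H10}(\mathbb Q)$.

For the other direction, first test the condition of Lemma 4.4, and output the constant polynomial 1 if it fails. Otherwise, by Lemma 4.5, we must express that the finitely many polynomial equations of Definition 4.2 have a positive rational solution. By Lagrange's four-square theorem, a rational number $x$ is positive if and only if $x(y_1^2+\dots+y_4^2)=1$ is solvable over $\mathbb Q$. Add one such equation for each unknown, move all terms to the left, and output the sum of the squares of the left-hand sides. $\square$

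**Proof of Corollary 5.2.** The first claim follows from Theorem 5.1 and (D6). By Lemma 3.2, we can test in rational arithmetic whether a given integer corpus is lossless. A computable size bound would therefore make the problem decidable by exhaustive search. $\square$

For Theorem 5.3 we use a different mechanism. In a corpus of one tree, a unary transition of $M^\sim$ can be forced to occur exactly twice. If its child is a class of two states and the corpus is lossless and covering, then both states have share $1/2$. This provides fair coins, integer parameters, and a test for equality.

Fix $n$ as in (D5), and let $f\in\mathbb Z[X_1,\dots,X_n]$ have degree at most $D$, where $D\ge1$. The integer polynomial

$$G(V_1,\dots,V_n)=(V_1\cdots V_n)^D\,f(1/V_1-1,\dots,1/V_n-1)$$

has degree at most $D$ in each variable. Moreover, $f$ has a zero in $\mathbb N^n$ if and only if $G(1/m_1,\dots,1/m_n)=0$ for some integers $m_j\ge2$.

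Obtain $\hat G$ from $G$ by replacing each power $V_j^k$ with the product $b_{j,1}\cdots b_{j,k}$. Choose $\ell\ge1$ such that $|\hat G(b)|<2^{\ell-1}$ for all $b\in\{0,1\}^{nD}$. For $y\in\{0,1\}^\ell$, read as a binary number, let $\varphi(y,b)=1$ if $y<2^{\ell-1}+\hat G(b)$, and $\varphi(y,b)=0$ otherwise. The function $\varphi$ takes both values. If all bits are independent, those of $y$ are fair, and each $b_{j,i}$ has mean $v_j$, then

$$\Pr[\varphi(y,b)=1]=\tfrac12+2^{-\ell}G(v_1,\dots,v_n). \tag{7}$$

**Definition 5.2** *(The automaton $M'_f$).* There are $2n+2$ classes with two states, named $Y$, $E$, $A_j$ and $B_j$ for $j\in[n]$. The states of such a class $X$ are $(X,0)$ and $(X,1)$, and we call the second component the *bit* of the state. Let $\mathcal X=\{Y,E,A_1,\dots,A_n\}$. The remaining classes are the single states $r$, $u$, and $s_X$ for $X\in\mathcal X$. Only $r$ is final.

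The table lists the transitions of the merged automaton, each of which has a symbol of its own. The dta $M'_f$ has a corresponding transition for every choice of bits for the children.

| Type | Children | Target | Bit of the target |
|---|---|---|---|
| 1 | none | $Y$ or $B_j$ | 0 or 1, with one symbol for each |
| 2 | none | $A_j$ | 0 |
| 3 | $A_jB_j$ | $A_j$ | the disjunction of the two bits |
| 4 | $Y^\ell B_1^D\cdots B_n^D$ | $E$ | $\varphi$ applied to the bits |
| 5 | none | $u$ | |
| 6 | $uE$ | $u$ | |
| 7 | $X$, for $X\in\mathcal X$ | $s_X$ | |
| 8 | $u$ and two copies of every $s_X$ | $r$ | |

$\Diamond$

Both automata are deterministic, and $M'_f$ is trim. The merge removes $2n+2$ states and is language-preserving by Lemma 4.4.

**Proof of Theorem 5.3.** Let $\kappa=2n+2$. By (D5), it suffices to show that the merge of Definition 5.2 has a lossless covering corpus of one tree if and only if $f$ has a zero in $\mathbb N^n$.

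Suppose that such a corpus exists, with multiplicity 1, and apply Lemma 4.5. The transition of type 8 is used once, so each transition of type 7 is used twice. For $X\in\mathcal X$, the numbers $2\theta(X,0)$ and $2\theta(X,1)$ are therefore positive integers, and both shares equal $1/2$.

Let $v_j=\theta(B_j,1)$, and let $k_j$ be the count of the transition of type 3 for $A_j$. The class $A_j$ occurs $k_j+2$ times as a child, so its transition of type 2 has count 2. Equation (4) for $(A_j,0)$ reads

$$\tfrac12(k_j+2)=2+\tfrac12k_j(1-v_j),\qquad\text{that is,}\qquad k_jv_j=2. \tag{8}$$

The transition with children $(A_j,0)$ and $(B_j,0)$ has count $k_j(1-v_j)/2=k_j/2-1$, which must be a positive integer. Hence $v_j=1/m_j$ for the integer $m_j=k_j/2\ge2$. By (7), equation (4) for $(E,1)$ now gives $G(1/m_1,\dots,1/m_n)=0$.

Conversely, suppose that $G(1/m_1,\dots,1/m_n)=0$ with integers $m_j\ge2$. Give share $1/2$ to both states of every $X\in\mathcal X$, and let $\theta(B_j,1)=1/m_j$. This determines $\theta$. Put $K=2^{\ell+1}(m_1\cdots m_n)^D$, and define $d$ as follows.

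| Type | 2 | 3 | 4 | 5 | 6 | 7 | 8 | root |
|---|---|---|---|---|---|---|---|---|
| Value of $d$ | $2$ | $2m_j$ | $K$ | $1$ | $K-2$ | $2$ | $1$ | $1$ |

For type 1, divide the total $\ell K+2$ between the two symbols for $Y$, and the total $DK+2m_j$ between the two symbols for $B_j$, in proportion to the shares.

The vector $d$ is positive. It is balanced, since the classes $Y,B_j,A_j,E,u,s_X,r$ occur
$$\ell K+2,\quad DK+2m_j,\quad 2m_j+2,\quad K,\quad K-1,\quad 2,\quad 1$$
times, respectively, both as targets and as children. The equations (4) hold for $Y$ and $B_j$ by the choice of $d$, for $A_j$ by (8), and for $E$ by (7). For singleton classes they are automatic. Thus $(d,\theta)$ is a solution.

Its lift is integer. For types 1, 4 and 6 this follows from the choice of $K$. For type 3 the values are 1 and $m_j-1$, and all other values are 1 or 2. Lemma 4.5 yields a lossless covering integer corpus. Since the root transition has count 1, the corpus consists of a single tree. $\square$

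## 6. Limitations

The covering condition cannot be dropped from our reduction of $\mathrm{H10}(\mathbb Q)$. Without it, a corpus may avoid the part of the automaton in which the merge has any effect.

**Example 6.1.** For every polynomial $f$, the corpus that contains only the tree $e$ has maximum likelihood 1 under both $M_f$ and $M_f^\sim$. It is therefore lossless, whether or not $f$ has a rational zero. $\Diamond$

Furthermore, the arithmetic obstacles exclude only exact equality. For language-preserving merges, they never improve (1) by a constant factor on all covering integer corpora.

**Proposition 6.2.** *Every language-preserving merge has arbitrarily large covering integer corpora with $\Lambda(\mathcal C)=O(1/\|\mathcal C\|)$, where the constant depends on the merge.*

**Proof.** By (2), the loss is a function $\lambda$ of the count vector. On positive balanced vectors, $\lambda$ is smooth and homogeneous of degree one, and it is nonnegative by Lemmas 3.2 and 4.3. By Theorem 4.1, it vanishes at some positive balanced vector $c$. Hence $\lambda(c')=O(|c'-c|^2)$ for balanced $c'$ near $c$.

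The balanced integer vectors form a lattice of full rank in the space of balanced vectors. For every $j\in\mathbb N$, one of them, say $c_j$, is thus within a fixed distance of $jc$. For large $j$ it is positive, and by Lemma 4.3 it is the count vector of an integer corpus with $\Theta(j)$ nodes. The loss of this corpus is $\lambda(c_j)=j\lambda(c_j/j)=O(1/j)$. $\square$

Finally, the two undecidability results restrict different parameters. Corollary 5.2 fixes the alphabet and the merged automaton, but lets the number of removed states grow, and it rests on recent preprints through (D6). Theorem 5.3 needs only (D5) and bounds the number of removed states, but lets the rank of one symbol grow.

## 7. Conclusion

For trim deterministic automata with deterministic quotients, Dietze's inequality can be strengthened to a dichotomy on integer corpora: the loss is zero or at least $2/\|\mathcal C\|^3$, and this order is best possible. Whether a merge attains zero on a covering corpus depends only on the accepted languages when multiplicities are real. When they are integers, the question is equivalent to Hilbert's tenth problem over $\mathbb Q$.

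The problem **Lossless** is decidable for merges that remove one state, by Theorem 4.1 and Lemma 4.4. We do not know whether it is decidable for merges that remove two. It would also be interesting to find the smallest alphabet over which it is undecidable for merges into a single state.
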